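# Comparing Clusterings – A Lattice-Aligned Metric Can Be Snowflake Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric on clusterings is aligned with the lattice of partitions if it is additive along refinements and through the join. We ask which finite geometries can occur inside such a metric, and prove that, up to a fixed power, all of them can. There is an absolute constant $\theta>0$ such that, for every finite metric $\rho$, the power $\rho^\theta$ is exactly the information distance of a polymatroid. Moreover, a single bounded, $n$-invariant, aligned metric contains all these powers, up to scale and with distortion arbitrarily close to 1, on suitably large data sets. Hence every linear inequality among variation of information distances that follows from Shannon's inequalities also holds for the $\theta$-th power of every metric. We do not show that the variation of information itself is universal.

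## 1. Introduction

This paper studies the geometry of distances between clusterings. Meilă (2005) singled out the distances that are *aligned* with the lattice of partitions. Among the symmetric, $n$-invariant ones that are monotone on uniform clusterings, she showed that only multiples of the variation of information $d_{VI}$ are convexly additive. She also observed that aligned metrics have unusual straight lines, and suggested that their geometry could help in designing and analyzing algorithms.

This raises the question of how much geometry alignment provides. For spaces such as $\ell_1$ and $\ell_2$, useful structure is expressed by inequalities among distances. Some of these are so robust that they cannot be evaded by raising a metric to any fixed power $\theta<1$, an operation known as *snowflaking*. Aligned metrics also obey more than the triangle inequality (Hutter, 2025). We show that none of their additional laws is robust in this sense: one exponent, independent of the number of points, evades all of them.

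The question also belongs to information theory. The triangle inequality for an aligned metric is equivalent to the submodularity that Shannon entropy enjoys. Our result therefore limits what Shannon's inequalities can say about $d_{VI}$.

We first translate alignment into the language of polymatroids. We then state the two main theorems, derive their consequences and compare them with earlier work. Finally, we describe the construction behind them, a submodular capacity defined on every finite metric space. The proofs follow the conclusion.

## 2. Aligned metrics and polymatroids

A clustering $\mathcal C$ is a partition of a data set of $n$ points. The *join* $\mathcal C\times\mathcal C'$ consists of the nonempty intersections of their clusters. We write $\hat1$ for the clustering with one cluster and $\mathcal C_K^U$ for a clustering with $K$ equal clusters. A distance is *$n$-invariant* if it depends only on the relative sizes of the intersections. A metric $d$ is *aligned* if it has the following two properties.

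**Additivity w.r.t. refinement (AR).** If $\mathcal C''$ refines $\mathcal C'$ and $\mathcal C'$ refines $\mathcal C$, then $d(\mathcal C,\mathcal C'')=d(\mathcal C,\mathcal C')+d(\mathcal C',\mathcal C'')$.

**Additivity w.r.t. the join (AJ).** For all $\mathcal C,\mathcal C'$, we have $d(\mathcal C,\mathcal C')=d(\mathcal C,\mathcal C\times\mathcal C')+d(\mathcal C',\mathcal C\times\mathcal C')$.

Call a function $H$ on clusterings a *valuation* if it does not decrease under refinement and
$$H(\mathcal A\times\mathcal B\times\mathcal C)+H(\mathcal A)\le H(\mathcal A\times\mathcal B)+H(\mathcal A\times\mathcal C).\tag{1}$$
The next lemma is a standard fact about metrics on lattices; see Monjardet (1981).

**Lemma 1** *If $H$ is a valuation, then*
$$d_H(\mathcal C,\mathcal C')=2H(\mathcal C\times\mathcal C')-H(\mathcal C)-H(\mathcal C')$$
*satisfies AR, AJ and the triangle inequality. It is a metric if $H$ increases strictly under proper refinement. Every aligned metric has this form.*

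A *polymatroid* on a finite set $M$ is a nondecreasing function $h$ on subsets, with $h(\emptyset)=0$, such that
$$h(S+a+b)+h(S)\le h(S+a)+h(S+b)\tag{2}$$
for distinct $a,b\notin S$. Here $S+a$ means $S\cup\{a\}$. Its *information distance* is
$$d_h(x,y)=2h(\{x,y\})-h(\{x\})-h(\{y\}).$$
Any clusterings $(\mathcal C_x)_{x\in M}$ and any valuation give a polymatroid $h(S)=H(\times_{x\in S}\mathcal C_x)-H(\hat1)$ with the same distances. When $H$ is the entropy, $d_H=d_{VI}$, and the polymatroid axioms are Shannon's inequalities.

The *distortion* of an injective map between finite metric spaces is the ratio of the largest to the smallest factor by which it multiplies distances.

## 3. A universality result for aligned metrics

**Theorem 2** *There is an absolute constant $\theta>0$ such that, for every finite metric space $(M,\rho)$, some polymatroid $h$ on $M$ satisfies*
$$d_h(x,y)=\rho(x,y)^\theta\qquad\text{for all }x,y\in M.$$

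The polymatroid depends on $M$, whereas a criterion for comparing clusterings should be fixed in advance and should ignore the names of the data points. Both requirements can be met.

**Theorem 3** *With the same $\theta$, there is one distance $d$, defined on the clusterings of every finite data set, such that:*

- *$d$ is an $n$-invariant aligned metric, $d\le1$, and $d(\hat1,\mathcal C_K^U)$ is nondecreasing in $K$;*
- *for every finite metric space $(M,\rho)$ and every $\delta>0$, there are clusterings $(\mathcal C_x)_{x\in M}$ of some finite data set and a number $\sigma>0$ with*
$$\sigma\rho(x,y)^\theta\le d(\mathcal C_x,\mathcal C_y)\le(1+\delta)\,\sigma\rho(x,y)^\theta\qquad\text{for all }x,y\in M.$$

The first item lists all the requirements in Meilă's impossibility result except convex additivity. The second says that $d$ is *$\theta$-snowflake universal*, a notion that Andoni, Naor and Neiman (2018) introduced for Wasserstein spaces.

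Our exponent is very small and we have not tried to compute it. The data sets are very large, and $d$ is not proposed for practical use.

## 4. Consequences and earlier work

**Corollary 4** *Fix real coefficients $c_{xy}$, for $x,y$ in a finite set $M$. Suppose that $\sum c_{xy}d(\mathcal C_x,\mathcal C_y)\ge0$ for all aligned metrics and all clusterings, or that this inequality for $d_{VI}$ follows from Shannon's inequalities, in the sense that it holds for every $d_h$. Then $\sum c_{xy}\rho(x,y)^\theta\ge0$ for every metric $\rho$ on $M$.*

**Corollary 5** *Let $d$ be the metric of Theorem 3.*

*(i) A finite metric whose nonzero distances lie within a factor $\Delta$ of each other embeds in $d$ with distortion at most $2\Delta^{1-\theta}$. In particular, $N$-vertex graphs of diameter $O(\log N)$ embed with distortion $O((\log N)^{1-\theta})$.*

*(ii) The vertices of any connected graph with $N\ge2$ vertices and degrees at most $k$, where $k\ge3$, can be assigned distinct clusterings whose average pairwise distance is at least $c(\log_kN)^\theta$ times the largest distance across an edge. Here $c>0$ is absolute.*

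Thus no family of bounded degree graphs satisfies a uniform Poincaré inequality with respect to $d$. In $\ell_1$, and therefore in the Mirkin metric, bounded degree expanders do satisfy one. There they need distortion of order $\log N$, and their $\theta$-th powers need order $(\log N)^\theta$ (Linial, London & Rabinovich, 1995).

Every finite $\ell_1$ metric is the information distance of a polymatroid. For an arbitrary $N$-point metric, this gives an exact representation with an exponent of order $1/N$ (Deza & Maehara, 1990). With a fixed exponent, it gives a distortion that grows with $N$ (Bourgain, 1985). We know of no earlier result in which both the exponent and the distortion are independent of $N$.

Hutter (2025) asked in what sense algorithmic information distance is universal. Using a linear program over Shannon's inequalities, he showed that $K_{3,3}$ with one edge removed has no exact representation, so Theorem 2 fails for $\theta=1$. Hou (2026) represented all complete bipartite graphs. In the terminology of Bryant and Tupper (2026), our proof shows that every $\rho^\theta$ is the induced metric of a *submodular diversity*.

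## 5. A submodular capacity on every finite metric space

The length of the subtree spanned by a nonempty set of leaves (Faith, 1992) satisfies (2). A small power of any metric is nearly an ultrametric on each triple, so it resembles the leaves of a tree. Spanned length, however, often satisfies (2) with equality, and leaves no room for errors. We use a capacity instead, whose long range interaction supplies that room. The submodularity of classical capacities goes back to Choquet (1954).

Fix $(M,\rho)$ with $|M|\ge2$ and least nonzero distance $\rho_{\min}$. Let $\varepsilon>0$ be small and put $\theta=\varepsilon/2$.

**Nodes.** Choose powers of two $r_-<r_*<r_+$ with
$$r_*\le\rho_{\min}/4,\quad |M|r_*^\varepsilon\le\rho_{\min}^\varepsilon,\quad r_+\ge\operatorname{diam}M,\quad r_-\le2^{-100/\varepsilon}r_*(r_*/r_+)^4.\tag{3}$$
A *level* is a power of two in $[r_-,r_+]$. A *position* is a pair $\xi=(x,R)$ with $x\in M$ and $R>0$, and we write $r_\xi=R$. It is a *node* if $R$ is a level. For $\xi=(x,R)$ and $\xi'=(x',R')$, put
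$$D(\xi,\xi')=\max\{\rho(x,x'),R,R'\},\qquad K=D^{-\varepsilon},\qquad\Lambda=D^2/(RR').$$
This is the hyperbolic cone over $M$ (Bonk & Schramm, 2000). The function $D$ satisfies the triangle inequality.

**The measure spanned by a set.** Let $S\subseteq M$ be nonempty and let $\lambda$ be uniform on $[1,2]$. The *components of $S$ at level $r$* are the connected components of the graph that joins points of $S$ at distance at most $\lambda r$. They are singletons for $r\le r_*$.

Give each component a probability measure. At the lowest level it is the point mass. At level $r$ it is the average of the measures of the components at level $r/2$ that it contains. Let $m_S(\cdot,r)$ be the expectation over $\lambda$ of the sum of the measures of all components at level $r$. Then $0\le m_S\le1$.

**The capacity.** Put $\kappa=2^{-7}$, $\varphi(u)=(1-u)_+^2$ and $\Phi(u)=(1-u)_+^3/3$. For a measure $m$ on the nodes, consider the equations
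$$w(\xi)=\kappa\varepsilon\,m(\xi)\,r_\xi^{3\varepsilon/4}\varphi(u(\xi)),\qquad u(\xi)=r_\xi^{\varepsilon/4}\sum_\zeta K(\xi,\zeta)w(\zeta).\tag{4}$$
A node carries charge $w$ only if its normalized potential $u$ is below 1. For a solution of (4), set
$$F(m)=\kappa\varepsilon\sum_\xi m(\xi)r_\xi^\theta\Phi(u(\xi))+\tfrac12\langle w,Kw\rangle.$$

**Proposition 6** *Let $\varepsilon$ be a sufficiently small absolute constant. For every $M$ and every choice of levels satisfying (3), the system (4) has exactly one solution for each $m_S$. The value $F_1=F(m_{\{x\}})$ does not depend on $x$. On nonempty sets, $f(S)=F(m_S)-F_1$ is nondecreasing and satisfies (2). For $x\ne y$,*
$$f(\{x,y\})=\omega(\rho(x,y))\,\rho(x,y)^\theta,$$
*where the function $\omega$ depends only on $\varepsilon,r_-,r_+$, and $\omega(\rho(x,y))$ lies between two positive absolute constants.*

The proof rests on two facts. First, the Green function of the linearization of (4) is positive. For exact ultrametrics this is related to the theorem of Martínez, Michon and San Martín (1994). Our argument uses Harnack inequalities in the spirit of Ancona (1987); see also Kalton and Verbitsky (1999) for nonlinear equations with quasi-metric kernels.

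Second, the charge switches off wherever $S$ contains many separated points. Where it stays on, inserting a point adds a ray of nodes, with an error of relative size $O(\varepsilon)$.

## 6. Conclusion

Alignment fixes distances along the lattice, but it leaves great freedom among clusterings that are not comparable. Even a bounded, $n$-invariant aligned metric can contain, almost isometrically and up to scale, a fixed power of every finite metric.

The best exponent remains unknown. So does the universality of $d_{VI}$ itself. Theorem 2 shows that a proof excluding every fixed power from $d_{VI}$ must use more than Shannon's inequalities, for instance non-Shannon inequalities such as that of Zhang and Yeung (1998).

## Proofs

**Proof of Lemma 1** AR, AJ and positivity are immediate. Monotonicity and (1) give
$$H(\mathcal A\times\mathcal C)-H(\mathcal A)\le[H(\mathcal A\times\mathcal B)-H(\mathcal A)]+[H(\mathcal B\times\mathcal C)-H(\mathcal B)].$$
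Adding the same inequality with $\mathcal A$ and $\mathcal C$ exchanged gives the triangle inequality. Conversely, if $d$ is aligned, then $d=d_H$ for $H=d(\hat1,\cdot)$. The triangle inequality from $\mathcal A\times\mathcal B$ to $\mathcal A\times\mathcal C$ through $\mathcal A$ is (1). ∎

**Conventions.** The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$, on $M$ or on the levels. We take $\varepsilon$ smaller than finitely many such constants. Sums over $r$ or $s$ run over levels. A set is *$s$-separated* if its pairwise distances exceed $s$.

Let $B(x,R)$ be the set of nodes $(y,r)$ with $\rho(x,y)\le R$ and $r\le R$. For a signed measure $\nu$ on the nodes, at every position,
$$K\nu(x,R)=\int_R^\infty\varepsilon t^{-\varepsilon-1}\nu(B(x,t))\,dt.\tag{5}$$

**Lemma 7** *Let $V\ge0$ be a function on the nodes, also viewed as a diagonal matrix, with $V(B(x,R))\le AR^\varepsilon$ for all $x,R$. If $\varepsilon$ is small in terms of $A$, then $\det(I+KV)>0$, and $G=(I+KV)^{-1}K$ is symmetric with positive entries. With constants depending only on $A$,*
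$$G(\xi,\eta)\le2\Lambda(\xi,\xi')^{C\varepsilon}G(\xi',\eta),\qquad G(\eta,\eta)\ge c\,r_\eta^{-\varepsilon},\tag{6}$$
*and, when $\rho(x,x')\le r$,*
$$|G((x,r),\eta)-G((x',r),\eta)|\le C(\rho(x,x')/r)^{1/2}G((x,r),\eta).\tag{7}$$

**Proof** Call two positions *adjacent* if $D(\xi,\xi')\le2\min(r_\xi,r_{\xi'})$. Any two positions are connected by at most $\log_2\Lambda+3$ adjacent steps: go up, across and down.

Suppose for now that $I+KV$ is invertible. Fix a node $\eta=(z,r_0)$, and put $\nu=1_\eta-VG(\cdot,\eta)$ and $g=K\nu$. Then $g$ extends $G(\cdot,\eta)$ to all positions. Assume provisionally that
$$g>0,\qquad g(\xi)\le2^{1/4}g(\xi')\quad\text{for adjacent }\xi,\xi'.\tag{8}$$
In particular, $g(\xi)\le2\Lambda(\xi,\xi')^{1/4}g(\xi')$ for all positions. We show that (8) improves itself.

*Step 1. If $\zeta\in B(x,R)$ and $D(\zeta,\eta)>R/10$, then $g(\zeta)\le Cg(x,R)$.*

Write $\zeta=(y,r)$. If $r>R/10$, use (8). Otherwise $\eta\notin B(y,t)$ for $t\le R/10$, so $\nu(B(y,t))\le0$ for these $t$. By (5) and (8), $g(\zeta)\le g(y,R/10)\le Cg(x,R)$.

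*Step 2. For $R\ge r_0$, the charge $q(R)=\nu(B(z,R))$ satisfies $0<q(R)\le CR^\varepsilon g(z,R)$.*

The function $q$ is nonincreasing on $[r_0,\infty)$, and equals $R^\varepsilon g(z,R)>0$ for large $R$. Hence $q>0$, and $g(z,\cdot)$ decreases on this interval. For $\zeta\notin B(z,R)$, Step 1 gives $g(\zeta)\le Cg(z,D(\zeta,\eta))\le Cg(z,R)$. With $R'=2^{1/\varepsilon}R$, we obtain
$$q(R)-q(R')\le CR^\varepsilon g(z,R).$$
Also $g(z,R)\ge\frac12R^{-\varepsilon}q(R')$ by (5). This proves the claim.

Step 1 also gives $q(r_0)\ge1-Cr_0^\varepsilon g(\eta)$. Therefore $g(\eta)\ge cr_0^{-\varepsilon}$.

*Step 3. For adjacent $\xi=(x,R)$ and $\xi'=(x',R')$, with $t=\max\{\rho(x,x'),|R-R'|\}/R\le2$,*
$$|g(\xi)-g(\xi')|\le C\varepsilon t^{1/2}g(\xi).\tag{9}$$

The difference is $\langle\nu,\psi\rangle$, where $\psi=K(\xi,\cdot)-K(\xi',\cdot)$. The numbers $D(\xi,\zeta)$ and $D(\xi',\zeta)$ differ by at most $tR$ and by at most a factor 3. Thus
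$$|\psi(\zeta)|\le C\varepsilon tR\,D(\xi,\zeta)^{-1-\varepsilon}.$$
Put $L=D(\xi,\eta)$, and call $\zeta$ *near* if $D(\zeta,\eta)\le L/8$.

A node that is not near has $D(\xi,\zeta)<9D(\zeta,\eta)$. Step 1 and (8) give $g(\zeta)\le C(D(\xi,\zeta)/R)^{1/4}g(\xi)$. Group these nodes by $2^kR\le D(\xi,\zeta)<2^{k+1}R$. By the hypothesis on $V$, their contribution to $\langle Vg,|\psi|\rangle$ is at most
$$C\varepsilon t\,g(\xi)\sum_{k\ge0}2^{-3k/4}.$$

If $r_0>L/8$, no node is near, and only the term $\psi(\eta)$ remains. By Step 2, $L^{-\varepsilon}\le Cg(\eta)\le C(L/R)^{1/4}g(\xi)$. Hence $|\psi(\eta)|\le C\varepsilon tg(\xi)$.

If $r_0\le L/8$, the near nodes form $B(z,L/8)$ and contribute
$$\psi(\eta)q(L/8)-\sum_{\zeta\text{ near}}V(\zeta)g(\zeta)\big(\psi(\zeta)-\psi(\eta)\big).$$
By Step 2, the first term is at most $C\varepsilon t(R/L)^{3/4}g(\xi)$ in absolute value. For the sum, consider the nodes with $\ell/2<D(\zeta,\eta)\le\ell$, where $\ell\le L/8$. Each satisfies
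$$|\psi(\zeta)-\psi(\eta)|\le C\varepsilon L^{-1-\varepsilon}\min(tR,\ell)\le C\varepsilon L^{-\varepsilon}(tR/L)^{1/2}(\ell/L)^{1/2}.$$
By Step 1, their total $Vg$-mass is at most
$$C\ell^\varepsilon g(z,\ell)\le CL^\varepsilon(L/\ell)^{1/4}(L/R)^{1/4}g(\xi).$$
Summing over $\ell=L/8,L/16,\dots$ proves (9).

*Step 4. Removing the provisional assumptions.* Replace $V$ by $\tau V$. Let $\mathcal T$ be the set of $\tau\in[0,1]$ for which $I+\tau KV$ is invertible and (8) holds for every $\eta$. It contains 0.

The set $\mathcal T$ is open, because (9) improves the constant in (8) to $2^{1/8}$. Only a compact set of positions needs checking, since $g(x,R)$ is constant in $R$ for small $R$ and is a fixed multiple of $R^{-\varepsilon}$ for large $R$.

It is also closed. On $\mathcal T$ we have $0<G\le K$ entrywise, so $(I+\tau KV)^{-1}=I-\tau GV$ stays bounded and invertibility passes to limits. The limit $g\ge0$ satisfies the ratio bounds, so it is positive everywhere or identically zero. The latter would give $\nu=1_\eta$ and $K\nu\ne0$, a contradiction.

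Thus $\mathcal T=[0,1]$, and the determinant is positive by continuity. Symmetry follows from $G=K(I+VK)^{-1}$. Finally, (9) gives (7), and chaining (9) gives the first part of (6). ∎

From now on, $S\subseteq M$ is nonempty and $E\subseteq M\setminus S$ has at most two points. Call $m$ *admissible* if it is a convex combination of the measures $m_T$ with $S\subseteq T\subseteq S\cup E$.

Every solution of (4) for an admissible $m$ has $w\ge0$. The triangle inequality for $D$ therefore gives
$$u(\xi')\le(2\Lambda(\xi,\xi'))^\varepsilon u(\xi),\qquad u(x',r)\le(1+\rho(x,x')/r)^\varepsilon u(x,r).\tag{10}$$
The nodes over any one point of $M$ contribute to any value of $u$ at most
$$\kappa\varepsilon\sum_{j\in\mathbb Z}2^{-\varepsilon|j|/4}\le16\kappa=\tfrac18.\tag{11}$$

**Lemma 8** *Let $u$ solve (4) for an admissible $m$. Let $(x,r)$ be a node with $r\ge r_*$ and $u(x,r)\le2$, and let $s\in[r_*,r]$ be a level.*

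*(a) If $x\in S$, then $w(B(x,r/3))\ge cr^{3\varepsilon/4}$.*

*(b) An $s$-separated subset of $S\cup E$ within distance $2^{1/\varepsilon}r$ of $x$ has at most $J_s=C(r/s)^{4\varepsilon}$ points.*

*(c) If $x\in T\subseteq S\cup E$, then for every $\lambda$ the component of $x$ in $T$ at level $s$ has diameter at most $CJ_ss$, and hence at most $Cr$.*

**Proof** Put $c_1=\kappa/16$. We prove the lemma by upward induction on the level $r$, together with the bound
$$u(y,r)\ge c_1\qquad(y\in S,\ r\ge2^{2/\varepsilon}r_-).\tag{12}$$
Assume (12) at all levels below $r$.

Let $y\in S$ and $s\in[r_*,r]$, and suppose $u(y,s)\le b$, where $1\le b\le16(r_+/r_*)^\varepsilon$. Let $s'$ be the largest power of two with $(s'/s)^{\varepsilon/4}\le c_1/(4b)$. By (3), $2^{2/\varepsilon}r_-\le s'<s$, so $u(y,s')\ge c_1$. The nodes outside $B(y,s/3)$ contribute at most $3^\varepsilon(s'/s)^{\varepsilon/4}b\le c_1/2$ to this value. Those inside contribute at most $s'^{-3\varepsilon/4}w(B(y,s/3))$. Hence
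$$w(B(y,s/3))\ge cb^{-3}s^{3\varepsilon/4}.\tag{13}$$
Taking $s=r$ and $b=2$ gives (a).

For (b), discard the at most two points of $E$, and let $j$ points remain. By (10), each satisfies (13) with $b=16(r/s)^\varepsilon$. Their sets $B(y,s/3)$ are disjoint, and $K((x,r),\cdot)\ge r^{-\varepsilon}/4$ on them. Therefore $2\ge u(x,r)\ge cj(s/r)^{15\varepsilon/4}$.

For (c), paths inside a component have steps of length at most $2s$. If the component reaches distance $4\lceil J_s\rceil s$ from $x$, then for each $k=0,\dots,\lceil J_s\rceil$ it contains a point whose distance from $x$ lies in $[4ks,(4k+2)s]$. These points are $s$-separated and lie within $Cr\le2^{1/\varepsilon}r$ of $x$, contradicting (b).

It remains to prove (12) at level $r$. Suppose $u(y,r)<c_1$. There are at least $1/\varepsilon$ levels $s\in[2^{-1/\varepsilon}r,r]$, and each has $u(y,s)\le4c_1$ by (10). For every $\lambda$ and $T$, the component of $y$ at level $s$ has diameter at most $Cs$. This follows from (c) at the node $(y,s)$, or is trivial if $s<r_*$.

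So the nodes $\zeta=(x',s)$ with $\rho(x',y)\le Cs$ have $m$-mass at least 1. For small $\varepsilon$, they satisfy $u(\zeta)\le1/2$ and $r^{\varepsilon/4}s^{3\varepsilon/4}K((y,r),\zeta)\ge1/4$. Summing over $s$ in (4) gives $u(y,r)\ge\kappa/16$, a contradiction. ∎

**Lemma 9** *For admissible $m$, the system (4) has exactly one solution, and $F$ is twice continuously differentiable there, with*
$$\frac{\partial F}{\partial m(\xi)}=\kappa\varepsilon r_\xi^\theta\Phi(u(\xi)),\qquad\frac{\partial^2F}{\partial m(\xi)\partial m(\eta)}=-(\kappa\varepsilon)^2\varphi(u(\xi))\,\Gamma(\xi,\eta)\,\varphi(u(\eta)).\tag{14}$$
*Here $\Gamma(\xi,\eta)=(r_\xi r_\eta)^{3\varepsilon/4}G(\xi,\eta)$, and $G$ satisfies Lemma 7 with an absolute constant $A$.*

**Proof** In the unknown $U(\xi)=r_\xi^{-\varepsilon/4}u(\xi)$, the system reads $U-Kw(U)=0$. Its Jacobian is $I+KV$, where
$$V(\xi)=\kappa\varepsilon\,m(\xi)r_\xi^\varepsilon|\varphi'(u(\xi))|.$$

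We check that $V(B(x,R))\le CR^\varepsilon$ at any solution. The nodes over $E$ contribute at most $CR^\varepsilon$. So do the levels below $r_*$: if $R<\rho_{\min}$ only one point is involved, and otherwise $|M|r_*^\varepsilon\le R^\varepsilon$.

For $r\in[r_*,R]$, let $\mu_r$ be the $m$-mass of the nodes $(y,r)\in B(x,R)$ with $y\in S$ and $u(y,r)<1$. Each component has mass 1, so there is an $r$-separated set of at least $\mu_r$ such points $y$. Put $\bar w=w(B(x,2R))$. Lemma 8(a) gives $\mu_rr^{3\varepsilon/4}\le C\bar w$. If $r_1$ is the highest level with $\mu_{r_1}>0$, the inequality $u<1$ at one of its nodes gives $r_1^{\varepsilon/4}\bar w\le(3R)^\varepsilon$. Hence
$$\sum_r\varepsilon\mu_rr^\varepsilon\le C\bar w\sum_{r\le r_1}\varepsilon r^{\varepsilon/4}\le CR^\varepsilon.$$
By Lemma 7, every solution has a positive Jacobian determinant.

All solutions are nonnegative and at most $Kw(0)$. Take a cube $[0,b]^{\rm nodes}$ with $b>\max Kw(0)$. The map $U\mapsto Kw(U)$ sends it into itself. Fixed points are interior, because $U=0$ is not a solution and $K$ has positive entries. The straight homotopy to a constant interior map shows that $U-Kw(U)$ has Brouwer degree 1. Each solution contributes $+1$, so there is exactly one.

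The implicit function theorem extends the solution to a $C^1$ function of $m$ nearby. When $F$ is differentiated, the terms $-\langle w,dU\rangle$ and $\langle w,K\,dw\rangle$ cancel, which gives the first formula. The second follows from $dU=G(\kappa\varepsilon r^{3\varepsilon/4}\varphi(u)\,dm)$. ∎

Call a positive function $g$ on the nodes *slow* if $g(\xi)\le2\Lambda(\xi,\xi')^{C_0\varepsilon}g(\xi')$ for all $\xi,\xi'$. By (6), we can fix $C_0$ so that $r^\theta$ and every $\Gamma(\cdot,\eta)$ are slow. Positive combinations of slow functions are slow. Say that $g$ *controls* $\psi$ if $|\psi|\le g$ and
$$|\psi(x,r)-\psi(x',r)|\le(\rho(x,x')/r)^{1/4}g(x,r)\qquad\text{whenever }\rho(x,x')\le r.$$

For $\alpha\ge\rho_{\min}$ and a level $r\ge\alpha/2$, put $\bar s=2^{-16/\varepsilon}r(\alpha/2r)^4$. Let $W(\alpha,r)$ be the set of powers of two in $(2^{-1-1/\varepsilon}\bar s,\bar s]$. By (3) they are levels, and
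$$|W(\alpha,r)|\ge1/\varepsilon,\qquad s<\alpha/2\ \text{ and }\ (r/s)^\varepsilon\le C(r/\alpha)^{4\varepsilon}\ \text{ for }s\in W(\alpha,r).\tag{15}$$

**Lemma 10** *Let $m$ be admissible, with solution $u$, and let $a\in E$.*

*(i) If $\rho_{\min}\le\alpha\le\rho(a,S)$, $r\ge\alpha/2$ and $u(a,r)\le4$, then $u(a,s)\le1/2$ for all $s\in W(\alpha,r)$.*

*(ii) Let $S\subseteq T\subseteq(S\cup E)\setminus\{a\}$ and $\alpha=\rho(a,T)$. Write $m_{T+a}-m_T=P_T+Y_T$, where $P_T$ is the indicator of the nodes $(a,s)$ with $s<\alpha/2$. Then $Y_T$ vanishes on the levels below $\alpha/2$. If $\chi\in\{\varphi,\Phi\}$ and a slow function $g$ controls $\psi$, then for $r\ge\alpha/2$,*
$$\Big|\sum_xY_T(x,r)\chi(u(x,r))\psi(x,r)\Big|\le C(\alpha/r)^{1/5}g(a,r)\,1_{\{u(a,r)\le2\}}.\tag{16}$$
*Moreover,*
$$|\langle Y_T,\chi(u)\psi\rangle|\le C\varepsilon\langle P_T,\chi(u)g\rangle.\tag{17}$$

**Proof** (i) A node $\zeta$ over $S$ has $D((a,r),\zeta)\le(2r/\alpha)D((a,s),\zeta)$. The nodes over $E$ contribute at most $1/4$, by (11). Hence
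$$u(a,s)\le\tfrac14+4(s/r)^{\varepsilon/4}(2r/\alpha)^\varepsilon\le\tfrac12.$$

(ii) Below level $\alpha/2$ the point $a$ is isolated, so $Y_T$ vanishes there. Fix $r\ge\alpha/2$ and, for the moment, $\lambda$. Inserting $a$ changes the measure at level $r$ only inside the component of $a$. If this component contains a point $x$ with $u(x,r)<1$, then Lemma 8(c) and (10) give $u(a,r)\le2$. So the left side of (16) is zero when $u(a,r)>2$.

Assume $u(a,r)\le2$, and apply Lemma 8 at $(a,r)$. The component of $a$ has diameter at most $Cr$. On it, (10) and the assumptions on $g$ show that $\chi(u)\psi$ is bounded by $Cg(a,r)$, and that its values at $x,x'$ differ by at most $C(\rho(x,x')/r)^{1/4}g(a,r)$.

Call a level $s$ *critical* if the number of components of $T$ at level $s$ that come within $\lambda s$ of $a$ is different from one. Let $s$ be the largest critical level not exceeding $r$. Then $s\ge\alpha/4$. We claim that this $\lambda$ contributes at most $C(s/r)^{1/4-\varepsilon}g(a,r)$.

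- If $s=r$, the insertion merges at most $J_r\le C$ components. The change of measure has bounded total variation, and the claim follows.
- If $s<r$, then at level $2s$ the point $a$ joins exactly one component. The change there is a difference of two probability measures on a set of diameter at most $CJ_{2s}s$. At each later level up to $r$, this difference is merely divided by the number of subcomponents. The Hölder bound gives the claim.

Next we bound the probability that a given level $s\in[\alpha,r]$ is critical. Let $x_0$ be a point of $T$ nearest to $a$. For $y\in T$, let $\ell(y)$ be the least distance threshold at which $y$ is connected to $x_0$ within $T$. If $s$ is critical, some $y$ within $2s$ of $a$ satisfies $\lambda s<\ell(y)\le\lambda s+\alpha$. Points with distinct values $\ell(y)>s$ are $s$-separated, so at most $J_s$ values are relevant. The probability is therefore at most $J_s\alpha/s$. The same bound is trivial for $s<\alpha$.

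Taking the expectation over $\lambda$ bounds the left side of (16) by
$$Cg(a,r)\sum_{\alpha/4\le s\le r}\frac\alpha s\Big(\frac sr\Big)^{1/4-5\varepsilon}\le C(\alpha/r)^{1/5}g(a,r).$$

Finally, if $u(a,r)\le2$, part (i) gives $\chi(u(a,s))\ge1/24$ on $W(\alpha,r)$. By (15) and slowness,
$$g(a,r)\le C\varepsilon(r/\alpha)^{4C_0\varepsilon}\langle P_T,\chi(u)g\rangle.$$
Substituting into (16) and summing over $r$ gives (17). ∎

**Proof of Proposition 6** Existence and uniqueness are in Lemma 9. Nodes of zero mass carry no charge, so $F(m_S)$ depends only on $\varepsilon$, the levels and the distances within $S$.

*Monotonicity and pairs.* Take $E=\{a\}$ and move along the segment from $m_S$ to $m_{S+a}$. By (14), and (17) with $g=\psi=r^\theta$, the derivative of $F$ is
$$(1+O(\varepsilon))\,\kappa\varepsilon\sum_{s<\rho(a,S)/2}s^\theta\Phi(u(a,s))\ge0.$$
If $S=\{x\}$, then $u\le1/4$ everywhere by (11). Summing the geometric series shows that $f(\{x,a\})$ lies between $c\rho(x,a)^\theta$ and $C\rho(x,a)^\theta$.

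*Submodularity.* Take $E=\{a,b\}$, named so that $\alpha=\rho(a,S)\le\rho(b,S)$. Put $\alpha'=\min\{\alpha,\rho(a,b)\}$. For $p,q\in[0,1]$, let
$$m=(1-p)(1-q)m_S+p(1-q)m_{S+a}+(1-p)q\,m_{S+b}+pq\,m_{S+a+b}.$$
It suffices to prove $\partial_p\partial_qF\le0$. Write $X=\partial_pm$, $X'=\partial_qm$ and $Z=\partial_p\partial_qm$, and abbreviate $\varphi(u)$ to $\varphi$. By (14),
$$\partial_p\partial_qF=\kappa\varepsilon\langle Z,r^\theta\Phi(u)\rangle-(\kappa\varepsilon)^2\langle\varphi X,\Gamma(\varphi X')\rangle.\tag{18}$$
Call a level $s$ *free* if $u(a,s)\le1/2$ and $u(b,s)\le1/2$. Define
$$L_1=\varepsilon\sum_{\substack{s\text{ free}\\\alpha'/2\le s<\alpha/2}}s^\theta,\qquad L_2=\varepsilon^2\sum_{\substack{s,s'\text{ free}\\s,s'<\alpha'/2}}\Gamma((a,s),(b,s')).$$

Consider first the last term of (18). Both $X$ and $X'$ are convex combinations of the differences in Lemma 10(ii). They therefore decompose as $X=P+Y$ and $X'=P'+Y'$, and both decompositions satisfy (17). Put
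$$g(\xi)=\langle P',\varphi\,\Gamma(\xi,\cdot)\rangle,\qquad\psi(\xi)=\langle X',\varphi\,\Gamma(\xi,\cdot)\rangle.$$
By (7) and (17), $|\psi-g|\le C\varepsilon g$. The function $g$ is slow, unless $g=\psi=0$, in which case (19) below is trivial.

Let $\xi=(x,r)$ and $\xi'=(x',r)$, with $t=\rho(x,x')/r\le1$. Applying (7) in either variable, and using $\min(t,t')^{1/2}\le(tt')^{1/4}$, shows that $Ct^{1/4}\Gamma(\xi,\cdot)$ controls $\Gamma(\xi,\cdot)-\Gamma(\xi',\cdot)$. Then (17) gives $|\psi(\xi)-\psi(\xi')|\le Ct^{1/4}g(\xi)$. Thus $Cg$ controls $\psi$, and another use of (17) yields
$$\langle\varphi X,\Gamma(\varphi X')\rangle=\langle X,\varphi\psi\rangle\ge\tfrac12\langle P,\varphi g\rangle.\tag{19}$$
We have $P,P'\ge0$, and $P(a,s)=P'(b,s)=1$ for $s<\alpha'/2$. So the last term of (18), with its sign, is at most $-cL_2$.

For the first term of (18), use the decomposition for inserting $a$:
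$$Z=(P_{S+b}-P_S)+(Y_{S+b}-Y_S).$$
The first bracket contributes at most $-cL_1$. By (16), the second contributes only at levels $r\ge\alpha'/2$ with $u(a,r)\le2$.

At such a level, Lemma 8(c) bounds the diameter of the component of $a$ in $S+a+b$ by $C_1r$, where we take $C_1\ge2$. If $\rho(a,b)>C_1r$, inserting $a$ has the same effect with or without $b$, and both brackets vanish at that level. Hence the second bracket contributes at most
$$C\varepsilon\sum_{\beta\in\{\alpha,\alpha'\}}\ \sum_r(\beta/r)^{1/5}r^\theta,\tag{20}$$
where $r$ is restricted by $r\ge\beta/2$, $u(a,r)\le2$ and $\rho(a,b)\le C_1r$.

Fix such a pair $\beta,r$. By (10), $u(b,r)\le4$. Since $\beta\le\rho(a,S)\le\rho(b,S)$, Lemma 10(i) applies to both points. So all levels in $W(\beta,r)$ are free, and all lie below $\alpha/2$. There are two cases.

- At least half of them are at least $\alpha'/2$. Then (15) gives $L_1\ge c(r/\beta)^{-C\varepsilon}r^\theta$.
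- At least half are below $\alpha'/2$. For two such levels $s,s'$, slowness in both variables, (15) and (6) give
$$\Gamma((a,s),(b,s'))\ge c(r/\beta)^{-C\varepsilon}\Gamma((a,r),(a,r))\ge c(r/\beta)^{-C\varepsilon}r^\theta.$$
Then $L_2\ge c(r/\beta)^{-C\varepsilon}r^\theta$.

In both cases $r^\theta\le C(r/\beta)^{C\varepsilon}(L_1+L_2)$. Therefore (20) is at most $C\varepsilon(L_1+L_2)$, and for small $\varepsilon$,
$$\partial_p\partial_qF\le(-c+C\varepsilon)(L_1+L_2)\le0.\qquad∎$$

**Proof of Theorem 2** We may assume $|M|\ge2$. We remove the factor $\omega$ by averaging over dilations.

Let $\rho_1,\dots,\rho_k$ be the nonzero distances in $M$, and fix an integer $J$. For $j\in\{0,\dots,J\}^k$, put $t_j=\prod_i\rho_i^{j_i}$. Choose one range of levels that satisfies (3) for all the metrics $t_j\rho$. Proposition 6 gives set functions $f_j$ with a common $\omega$.

Average $t_j^{-\theta}f_j$ over $j\in\{1,\dots,J\}^k$. Multiplying $t_j$ by $\rho_i$ shifts the index $j_i$ by one. So on a pair at distance $\rho_i$, the average equals
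$$\rho_i^\theta\,(\bar\omega+O(1/J)),$$
where $\bar\omega\in[c,C]$ is the average of $\omega(t_j)$ and does not depend on $i$.

Divide the average by $2\bar\omega$. By (2), its value on any set is at most the sum of its values on pairs, so a subsequence converges as $J\to\infty$. The limit $f$ is nondecreasing, vanishes on singletons, satisfies (2) for nonempty $S$, and equals $\rho^\theta/2$ on pairs.

Set $h(\emptyset)=0$, and $h(S)=f(S)+f(M)$ otherwise. For $S=\emptyset$, (2) reads $f(\{a,b\})\le f(M)$, which holds. Thus $h$ is a polymatroid and $d_h=\rho^\theta$. ∎

**Proof of Theorem 3** For a clustering with cluster proportions $p_1,p_2,\dots$, let $\Pi_k(\mathcal C)=\sum_ip_i^k$. This is the probability that $k$ independent uniform data points lie in one cluster. That event for $\mathcal A\times\mathcal B\times\mathcal C$ is the intersection of the events for $\mathcal A\times\mathcal B$ and $\mathcal A\times\mathcal C$, and both are contained in the event for $\mathcal A$. Hence $-\Pi_k$ is a valuation.

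*One polymatroid.* Let $h$ be a polymatroid on $\{1,\dots,N\}$, and let $\gamma$ be the reciprocal of a large integer. In a data set of $\gamma^{-(N+1+N^2)}$ points, choose disjoint blocks $A_z,B_z$, for $1\le z\le N$, with proportions $\gamma^{N+1-z}$ and $\gamma^{N+1+z^2}$.

Define *test clusterings* $\mathcal C_T$ for $T\subseteq\{1,\dots,N\}$. Their clusters are $A_z$ and $B_z$ for $z\in T$, the unions $A_z\cup B_z$ for $z\notin T$, and singletons elsewhere. Then $\mathcal C_T\times\mathcal C_{T'}=\mathcal C_{T\cup T'}$, and all cluster proportions are at most $2\gamma$. On the clusterings of any data set, define the bounded valuations
$$v_y(\mathcal C)=\frac{\Pi_{2y+1}(\mathcal C_\emptyset)-\Pi_{2y+1}(\mathcal C)}{\Pi_{2y+1}(\mathcal C_\emptyset)-\Pi_{2y+1}(\mathcal C_{\{y\}})},\qquad1\le y\le N.$$
Splitting $A_z\cup B_z$ increases $v_y$ by $(1+o(1))\gamma^{(z-y)^2}$ as $\gamma\to0$. Thus $v(\mathcal C_T)$ tends to the indicator vector of $T$.

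Let $\hat h$ be the multilinear extension of $h$ to $[0,1]^N$; see Calinescu et al. (2011). Put $L=\max_yh(\{y\})$. Extend $\hat h$ to $\mathbb R^N$ by
$$\hat h(v)=\hat h(\bar v)-L\sum_y\max(-v_y,0),$$
where $\bar v$ is $v$ clipped to the cube. Each partial derivative is nonnegative and nonincreasing in every coordinate. Hence $\hat h$ is nondecreasing, and
$$\hat h(v+e+e')+\hat h(v)\le\hat h(v+e)+\hat h(v+e')\qquad(e,e'\ge0).$$
Together with (1) for each $v_y$, this shows that $H=\hat h\circ v$ is a bounded valuation. It has two further properties:

- $d_H(\mathcal C_{\{x\}},\mathcal C_{\{y\}})\to d_h(x,y)$ as $\gamma\to0$.
- For fixed $\gamma$, it is constant on the clusterings whose cluster proportions are all sufficiently small, since every $v_y\ge1$ there.

*All metrics at once.* List the finite rational metric spaces with at least two points, each infinitely often, and index the list by the odd integers. We choose valuations $H_1,H_2,\dots$ in turn.

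For even $i$, let $H_i=-\max\{\Pi_2,1/i\}$. This is a nondecreasing concave function of $-\Pi_2$, so it is a valuation. It too is constant when all proportions are small.

For odd $i$, apply the construction above to the polymatroid that Theorem 2 gives for the $i$-th space. Take $\gamma$ so small that the distortion relative to $\rho^\theta$ is at most $1+1/i$, and that every earlier $H_j$ is constant on the new test clusterings.

Put $H=\sum_ic_iH_i$, with each $H_i$ shifted to vanish at $\hat1$. Since the terms are bounded, we can choose positive weights that decrease fast enough to ensure two conditions. First, $d_H\le1$. Second, for each odd $i$, the terms after $i$ change the distances $c_id_{H_i}(\mathcal C_{\{x\}},\mathcal C_{\{y\}})$ between its test clusterings by a factor at most $1+1/i$. The terms before $i$ do not change these distances. Every finite metric can be approximated by rational ones, so $d=d_H$ has the embedding property.

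The function $H$ is a valuation and depends only on cluster proportions. A proper refinement strictly decreases $\Pi_2$, so it strictly increases $H_i$ for large even $i$. By Lemma 1, $d$ is an $n$-invariant aligned metric. Finally, $H$ is a nonincreasing function of the numbers $\Pi_k$, and $\Pi_k(\mathcal C_K^U)=K^{1-k}$. Hence $d(\hat1,\mathcal C_K^U)$ is nondecreasing in $K$. ∎

**Proof of Corollaries 4 and 5** Corollary 4 follows from Theorem 3 with $\delta\to0$ under the first hypothesis, and from Theorem 2 under the second.

For Corollary 5, use Theorem 3 with $\delta=1$. The identity map from $\rho$ to $\rho^\theta$ has distortion at most $\Delta^{1-\theta}$, which gives (i). In (ii), a ball of radius $r$ has at most $k^{r+1}$ vertices. So at least half of all ordered pairs are at distance at least $\max\{1,\log_kN-2\}\ge\frac13\log_kN$. ∎

## References

Ancona, A. (1987). Negatively curved manifolds, elliptic operators, and the Martin boundary. *Annals of Mathematics*, *125*, 495–536.

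Andoni, A., Naor, A., & Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure*, *51*, 657–700.

Bonk, M., & Schramm, O. (2000). Embeddings of Gromov hyperbolic spaces. *Geometric and Functional Analysis*, *10*, 266–306.

Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, *52*, 46–52.

Bryant, D., & Tupper, P. (2026). Submodular and strongly submodular functions and diversities. arXiv:2608.11468.

Calinescu, G., Chekuri, C., Pál, M., & Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, *40*, 1740–1766.

Choquet, G. (1954). Theory of capacities. *Annales de l'Institut Fourier*, *5*, 131–295.

Deza, M., & Maehara, H. (1990). Metric transforms and Euclidean embeddings. *Transactions of the American Mathematical Society*, *317*, 661–671.

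Faith, D. P. (1992). Conservation evaluation and phylogenetic diversity. *Biological Conservation*, *61*, 1–10.

Hou, F. (2026). Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance. arXiv:2609.38919.

Hutter, M. (2025). Properties of algorithmic information distance. arXiv:2507.21988.

Kalton, N. J., & Verbitsky, I. E. (1999). Nonlinear equations and weighted norm inequalities. *Transactions of the American Mathematical Society*, *351*, 3441–3497.

Linial, N., London, E., & Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica*, *15*, 215–245.

Martínez, S., Michon, G., & San Martín, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, *15*, 98–106.

Meilă, M. (2005). Comparing clusterings – an axiomatic view. *Proceedings of the 22nd International Conference on Machine Learning*.

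Monjardet, B. (1981). Metrics on partially ordered sets – a survey. *Discrete Mathematics*, *35*, 173–184.

Zhang, Z., & Yeung, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, *44*, 1440–1452.
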